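# The Optimal Rate of Decentralized and Federated Optimization on Every Graph: A Multi-Rate Feedback Control Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hong and Elia modeled distributed algorithms as feedback systems whose communication and computation loops are sampled with intervals $\tau_g$ and $\tau_\ell$. Their main theorem states that sufficiently fast sampling preserves the order of convergence. We extend it to asynchronous, aperiodic sampling. We then give a discretization that works for all sampling intervals, under weaker conditions on the controllers. For smooth non-convex problems, its stationarity gap at time $T$ is $O(L\Delta(\tau_\ell+\Gamma\tau_g)/T)$, where $\Gamma$ is a graph invariant computable by semidefinite programming. A lower bound for linear-span algorithms matches this rate, up to a universal constant, on every connected graph. The invariant exceeds neither the diameter nor the inverse square root of the spectral gap, which govern the best earlier rates. On some graphs with $N$ agents it is smaller than both by a factor of order $N^{1/3}$.

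## 1 Introduction

In many learning and control tasks, $N\ge2$ agents on the vertices of a graph $\mathcal G$ must jointly solve

$$\min_x\ f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where the smooth, possibly non-convex function $f_i$ is known only to agent $i$. Write $L$ for the smoothness constant, $\Delta$ for the initial suboptimality, and $\epsilon$ for the target value of $\|\nabla f\|^2$. Let $D$ be the diameter of $\mathcal G$ and $C_g$ the spectral gap of a gossip matrix on it. Three lines of work address how fast (1) can be solved.

a) Zhang, Hong and Elia [1] describe decentralized and federated algorithms by a global consensus feedback loop (GCFL) and a local computation feedback loop (LCFL), sampled with intervals $\tau_g$ and $\tau_\ell$. Their main result [1, Theorem 2] transfers the convergence rate of the continuous-time system to the sampled one. The intervals must be small, shared by all agents, and have an integer ratio when both are positive. The proof for $\tau_\ell>\tau_g>0$ is omitted.

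b) Accelerated gossip methods use about $C_g^{-1/2}L\Delta/\epsilon$ communication rounds. Examples are xFILTER [2], DeTAG [3], MG-DSGD [4] and, without logarithmic factors, LMT [5]. The matching lower bounds are proved on particular graphs, such as paths and ring lattices [2, 3, 4].

c) Exact aggregation uses $O(DL\Delta/\epsilon)$ rounds [3, 6]. Tyurin and Richtárik [6] show that this is optimal on every graph if only the average $f$ is assumed smooth. Their bound does not settle the usual setting, in which the local functions are smooth.

Two questions remain. Can a continuous-time design be discretized at any prescribed sampling intervals? And what is the best rate attainable with those intervals on a given graph?

### 1.1 Contribution of This Work

Let $d(i,j)$ be the graph distance and $R=\mathbf 1\mathbf 1^T/N$. Call a real $N\times N$ matrix $P$ *$r$-local* if $P_{ij}=0$ whenever $d(i,j)\ge r$. Negative entries are allowed. For integers $r\ge1$, and with the spectral norm, define

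$$\delta(r):=\min_{P\ r\text{-local}}\|P-R\|,\qquad \Gamma:=\max_{r\ge1}\ r\,\delta(r).\tag{2}$$

Since $\delta(r)=0$ for $r>D$, computing $\Gamma$ takes $D$ semidefinite programs. Our results are as follows.

**1)** The discretization theorem of [1] holds for arbitrary asynchronous and aperiodic sampling, under one explicit inequality. The loss in the rate vanishes with the sampling intervals (Theorem 1, part 1).

**2)** A *predictive* discretization converges for all sampling intervals, at rate $O(L\Delta(\tau_\ell+\Gamma\tau_g)/T)$. It requires descent only at consensus states, and it places no bound on the differences between local gradients (Theorem 1, part 2).

**3)** This rate is optimal on every connected graph (Theorem 2). Moreover, $\Gamma\le\min\{D/2,C_g^{-1/2}\}$, and on some graphs the ratio of the two sides is of order $N^{1/3}$ (Section 4). To our knowledge, neither the rate nor the lower bound was known.

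We work with constant control gains. We count communication rounds rather than bits; see [7] for a bandwidth model. The predictive scheme is designed from the graph, and the lower bound concerns linear-span algorithms.

Several ideas come from earlier work. Treating sampling as a perturbation of small gain is standard [8]. The averaged system in Section 2 is a form of blended dynamics [9]. Coupling an optimizer with a dynamic averaging filter underlies gradient tracking [10, 11], and relaying delayed values appears in RelaySum [12]. Approximation of $R$ by local operators is studied in coarse geometry [13]. Our hard function adapts the chain of [14], and we generalize the method of splitting a chain between two distant sets of agents [15, 16]. The new ingredients are a filter that combines local approximations of $R$ at all scales, and a splitting obtained from the dual of (2).

**Notations, Assumptions.** For a stacked vector $s=[s_1;\dots;s_N]$, put $|s|^2=\frac1N\sum_i\|s_i\|^2$ and $\bar s=\frac1N\sum_is_i$. Inner products and gradients on stacked vectors refer to this norm, and $N\times N$ matrices act on the agent index. For a signal, $|s|_T^2=\int_0^T|s(t)|^2dt$.

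**A1 (Graph Connectivity).** $\mathcal G$ is fixed, undirected and connected.

**A2 (Lipschitz gradients).** $\nabla f_i$ is $L_i$-Lipschitz, and $\frac1N\sum_iL_i^2\le L^2$.

**A3 (Lower bounded objective).** The starting point satisfies $f(x^0)-f^\star\le\Delta<\infty$, where $f^\star=\inf f$.

A2 includes the equal-constant case $L_i=L$ considered in [1].

**Definition 1 (Stationarity gap).** $\operatorname{gap}(\mathbf x):=\|\nabla f(\bar x)\|^2+L^2|(I-R)\mathbf x|^2$.

This is the gap of [1], with the consensus term rescaled so that the two terms have the same units.

## 2 Continuous-time System

### 2.1 System Description

As in [1], agent $i$ has a state $s_i=[y_i;z_i]$. The part $y_i=[x_i;v_i]$ is shared and $z_i$ is private. Either of $v_i$ and $z_i$ may be absent. With gains $\eta_g,\eta_\ell>0$, the dynamics are

$$\dot s=-\eta_gG_g(s)-\eta_\ell G_\ell(s),\qquad G_\ell(s)=[G_\ell(s_1;f_1);\dots;G_\ell(s_N;f_N)].\tag{3}$$

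Let $\Pi$ be the orthogonal projection that replaces each $y_i$ by $\bar y$ and keeps each $z_i$. We call its range the *consensus subspace*.

### 2.2 Global Consensus Feedback Loop

**P1 (Linear Operator).** $G_g$ is linear, and $|G_g(s)|\le|(I-\Pi)s|$.

This is one of the bounds derived in [1] from [1, P1–P2].

### 2.3 The Local Computation Feedback Loop

**P2 (Lipschitz Smoothness).** $G_\ell(\cdot;f_i)$ is $L_i$-Lipschitz, with the constants of A2 enlarged if necessary. If private states are present, all $L_i$ equal $L$.

P2 implies

$$|\Pi G_\ell(s)-\Pi G_\ell(s')|\le L|s-s'|.\tag{4}$$

For equal constants this is immediate. Without private states, the left side is at most $\frac1N\sum_iL_i\|s_i-s_i'\|$, and Cauchy–Schwarz applies.

### 2.4 Convergence Properties

**Definition 2 (Dissipative field).** A continuous vector field $\Phi$ is *$\kappa$-dissipative* with a $C^1$ energy $\mathcal E\ge0$ if $\mathcal D:=\langle\nabla\mathcal E,\Phi\rangle$ satisfies

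$$\mathcal D\ge\gamma|\nabla\mathcal E|^2,\qquad\mathcal D\ge\nu|\Phi|^2\tag{5}$$

for some $\gamma,\nu>0$ with $\kappa=(\gamma\nu)^{-1/2}$.

**Lemma 1 (Perturbed descent).** *Let $\Phi$ be $\kappa$-dissipative, and let $w$ be a Lipschitz curve on $[0,T]$ with $\dot w=-\Phi(w)+e$. Suppose that $|e|_T\le\mu|\dot w|_T$, where $(1+\kappa)\mu<1$. Then*

$$|\dot w|_T\le\frac{|\Phi(w)|_T}{1-\mu},\qquad\Big(1-\frac{\kappa\mu}{1-\mu}\Big)\int_0^T\mathcal D(w)\,dt\le\mathcal E(w(0)).$$

*Proof.* The first bound follows from $|\dot w|_T\le|\Phi(w)|_T+\mu|\dot w|_T$. Together with (5), it gives

$$\int_0^T\langle\nabla\mathcal E,e\rangle\,dt\le\frac{\mu}{1-\mu}|\nabla\mathcal E|_T\,|\Phi|_T\le\frac{\kappa\mu}{1-\mu}\int_0^T\mathcal D\,dt.$$

Now integrate $\dot{\mathcal E}=-\mathcal D+\langle\nabla\mathcal E,e\rangle$ and use $\mathcal E\ge0$. ∎

We will assume one of the following two properties.

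**P3 (Energy Reduction).** The field $\eta_gG_g+\eta_\ell G_\ell$ is $\kappa$-dissipative.

**P4 (Energy Reduction at Consensus).** The restriction of $\Pi G_\ell$ to the consensus subspace is $\kappa$-dissipative. Its dissipation $\mathcal D_0$ also satisfies $\mathcal D_0\ge\nu\|\nabla f(\bar x)\|^2$, with $\nu$ as in (5).

### 2.5 Summary

We compare these properties with those of [1], where the energy is $\mathcal E=f(\bar x)-f^\star+\frac12\|(I-R)\mathbf y\|^2$. The discretization proofs there apply [1, P5] and [1, P4] along sampled trajectories, in the respective forms

$$\mathcal D\ge\gamma_1\|\nabla f(\bar x)\|^2+\gamma_2\|(I-R)\mathbf y\|^2,\qquad|G_\ell|^2\le C\big(\|\nabla f(\bar x)\|^2+\|(I-R)\mathbf y\|^2\big).\tag{6}$$

Both $|\nabla\mathcal E|^2$ and $|G_g|^2$ are bounded by multiples of the last bracket, so (6) implies P3. The first inequality is used in [1] after integration in time. That form suffices for Lemma 1 as well.

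For this energy, P3 implies P4 with suitable constants. Indeed, on the consensus subspace $G_g$ vanishes, and $\nabla\mathcal E$ lies in that subspace and has norm $\|\nabla f(\bar x)\|$.

The converse fails. The *gradient controller* $G_\ell(x_i;f_i)=\nabla f_i(x_i)$ always satisfies P4, with $\mathcal E=f-f^\star$ and $\kappa=\nu=1$. With the energy of [1], it violates P3 at every stationary point where some $\nabla f_i\ne0$.

## 3 System Discretization

### 3.1 Modeling the Discretization

**Direct discretization.** Each agent samples and holds its input to each controller, at its own locally finite set of times:

$$\dot s(t)=-\eta_gG_g(s^g(t))-\eta_\ell G_\ell(s^\ell(t)).\tag{7}$$

Here $s_i^g(t)$ is the value of $s_i$ at some time in $[\max\{0,t-\tau_g\},t]$, and $s_i^\ell(t)$ is defined likewise with $\tau_\ell$. A zero interval means that the loop runs continuously. This includes all five cases of [1].

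**Predictive discretization.** Let $\tau_g,\tau_\ell\ge0$, not both zero. Divide time into frames of length

$$h:=\tau_\ell+n\tau_g,\qquad n:=\lceil\Gamma\rceil.$$

A frame consists of one evaluation of the local controllers, followed by $n$ communication rounds. Proposition 1 below gives $\frac12\le\Gamma\le\frac D2$, so $n\le2\Gamma\le D$.

Put $J=\lceil\log_2N\rceil$. By (2), for $0\le j\le J$ there is a $2^jn$-local matrix $P_j$ with

$$\|P_j-R\|\le2^{-j}.\tag{8}$$

Since $2^Jn>D$, we take $P_J=R$. Number the agents so that $L_1\ge\dots\ge L_N$. Obtain $Q_j$ from $P_j$ by setting the rows $i\le N4^{-j-1}$ to zero, and put $Q_{-1}=0$. Thus agents with large Lipschitz constants use only the accurate approximations, and $Q_J=R$.

Let $S$ be the shift $(Sa)^k=a^{k-1}$, with sequences extended by zero to $k<0$. On private coordinates let $H=S$. On shared coordinates let

$$H:=\sum_{j=0}^Jp_j(S)\,(Q_j-Q_{j-1}),\qquad p_j(S):=2S^{2^j}-S^{2^{j+1}}.\tag{9}$$

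The factor $p_j(S)$ extrapolates linearly to the present from data that are at least $2^j$ frames old.

Start from a consensus state $w^0=w(0)$ and write $w^k=w(kh)$. On frame $k$, that is, for $t\in[kh,(k+1)h)$, the system is

$$\begin{aligned}\hat s^k&=w^0+[H(w-w^0)]^k,&u^k&=G_\ell(\hat s^k),\\ \hat u^k&=\Pi u^0+[H(u-u^0)]^k,&\dot w(t)&=-\eta\,\hat u^k.\end{aligned}\tag{10}$$

The agents' iterates $\hat{\mathbf x}^k$ are the $x$-components of $\hat s^k$.

The scheme uses only communication between neighbors. Level $j$ of (9) needs values from distance less than $2^jn$ that are at least $2^j$ frames old, and relayed values travel $n$ hops per frame. The vector $\Pi u^0$ is computed once beforehand, in time $\tau_\ell+D\tau_g$.

### 3.2 Convergence of Discretized Systems

We verify the hypothesis of Lemma 1 for each scheme. The next three lemmas are proved in Appendix A.

**Lemma 2 (Error of direct discretization).** *Under P1 and P2, the solution of (7) satisfies $\dot s=-\eta_gG_g(s)-\eta_\ell G_\ell(s)+e$, where*

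$$|e|_T\le\mu|\dot s|_T,\qquad\mu:=\eta_g\tau_g+\eta_\ell\tau_\ell\max_iL_i.$$

For the predictive scheme, take $T=Kh$ with $K\ge1$ an integer. We identify a sequence with its held signal, so that $|a|_T^2=h\sum_{k<K}|a^k|^2$. Put $\partial=1-S$ and $\Lambda=\operatorname{diag}(L_1,\dots,L_N)$.

**Lemma 3 (Gains of the filter).** *Every sequence $a$ satisfies*

$$|(H-\Pi)a|_T\le36\,|\partial a|_T,\qquad|\Lambda Ha|_T\le31L\,|a|_T.$$

The constants do not depend on the number of levels. Because of the extrapolation, level $j$ contributes appreciable error only at frequencies near $2^{-j}$, as in a Littlewood–Paley decomposition.

**Lemma 4 (Error of predictive discretization).** *Let $\sigma(t)=\Pi w(t)$. Under P2, system (10) satisfies $\dot w=-\eta\Pi G_\ell(\sigma)+e$, where*

$$|\hat s-\sigma|_T\le37h|\dot w|_T,\qquad|e|_T\le1200\,\eta Lh\,|\dot w|_T.$$

**Theorem 1 (Convergence of the discretized systems).** *Assume A1–A3 and P2.*

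**1)** *Suppose that P1 and P3 hold, and that $\mu$ from Lemma 2 satisfies $(1+\kappa)\mu<1$. Then every direct discretization satisfies*

$$\Big(1-\frac{\kappa\mu}{1-\mu}\Big)\int_0^T\mathcal D(s(t))\,dt\le\mathcal E(s(0))\qquad\text{for all }T>0.$$

**2)** *Suppose instead that P4 holds. For any $\tau_g,\tau_\ell\ge0$, not both zero, the predictive discretization with $\eta=1/(2400(1+\kappa)Lh)$ satisfies, for all $T=Kh$,*

$$\frac1K\sum_{k<K}\operatorname{gap}(\hat{\mathbf x}^k)\le\frac{19200(1+\kappa)}{\nu}\cdot\frac{L\,\mathcal E(w^0)\,(\tau_\ell+2\Gamma\tau_g)}{T}.\tag{11}$$

*Proof.* Part 1 follows from Lemmas 1 and 2.

For part 2, the field $\Phi(w)=\eta\Pi G_\ell(\Pi w)$ is $\kappa$-dissipative on the whole state space, with energy $\mathcal E(\Pi w)$ and dissipation $\eta\mathcal D_0(\Pi w)$. By Lemma 4, Lemma 1 applies with $\mu=1/(2+2\kappa)$. It gives

$$\int_0^T\mathcal D_0(\sigma)\,dt\le\frac{2\mathcal E(w^0)}\eta,\qquad|\dot w|_T\le2\eta|\Pi G_\ell(\sigma)|_T.$$

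Since $74\eta Lh\le1$, Lemma 4 then yields $L|\hat s-\sigma|_T\le|\Pi G_\ell(\sigma)|_T$.

Let $x_\sigma$ be the common $x$-component of $\sigma$. The function $f$ is $L$-smooth, and $R$ is an orthogonal projection. Hence, on frame $k$,

$$\operatorname{gap}(\hat{\mathbf x}^k)\le2\|\nabla f(x_\sigma(t))\|^2+2L^2|\hat s^k-\sigma(t)|^2.$$

Integrating and using P4, we obtain

$$h\sum_{k<K}\operatorname{gap}(\hat{\mathbf x}^k)\le\frac4\nu\int_0^T\mathcal D_0(\sigma)\,dt\le\frac{8\mathcal E(w^0)}{\eta\nu}.$$

Substitute $\eta$, divide by $T$, and use $h\le\tau_\ell+2\Gamma\tau_g$. ∎

Under (6), part 1 gives the conclusion of [1, Theorem 2] with coefficients $\hat\gamma_j=(1-\frac{\kappa\mu}{1-\mu})\gamma_j$. These tend to $\gamma_j$ as the intervals shrink, whereas the bounds in [1] always lose at least half of $\gamma_2$. We have not optimized the numerical constants in part 2.

### 3.3 Optimality of the Rate

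We use the linear-span model, as in [16]. Take $x^0=0$. Agent $i$ holds a subspace $\mathcal M_i$, initially $\{0\}$, and two operations may occur in any order:

- In a *computation round*, each agent adds $\nabla f_i(x)$ to $\mathcal M_i$ for any number of points $x$ already in $\mathcal M_i$.
- In a *communication round*, each agent adds the subspaces of its neighbors to its own.

An output is any point of $\sum_i\mathcal M_i$. A loop that runs continuously is allowed infinitely many rounds.

**Theorem 2 (Lower bound on every graph).** *There is a universal $c>0$ with the following property. Fix a connected graph, constants $L,\Delta>0$, and budgets of $n_\ell$ computation rounds and $n_g$ communication rounds, at most one of them infinite. Then there are coercive functions $f_i$, on a space of sufficiently large dimension, that satisfy A2 and A3 and for which every output $x$ obeys*

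$$\|\nabla f(x)\|^2\ge cL\Delta\Big(\frac1{n_\ell+1}+\frac{\Gamma}{n_g+D}\Big).\tag{12}$$

*If all $L_i$ are required to equal $L$, then (12) still holds on every vertex-transitive graph, and it holds on every connected graph with $\max_rr\delta(r)^2$ in place of $\Gamma$.*

The proof is in Appendix A.4.

**Corollary 1 (Optimal rate).** *Fix a connected graph and intervals $\tau_g,\tau_\ell\ge0$, not both zero. Let $T\ge4(\tau_\ell+D\tau_g)$. Over problems satisfying A2 and A3, the smallest stationarity gap that a linear-span algorithm can guarantee at some time up to $T$ is*

$$\Theta\Big(\frac{L\Delta\,(\tau_\ell+\Gamma\tau_g)}T\Big),$$

*with universal constants.*

*Proof.* The start-up and each frame take time at most $T/4$, so complete frames occupy time at least $T/2$. Apply (11) to the gradient controller. Conversely, $n_\ell\le T/\tau_\ell+1$ and $n_g\le T/\tau_g+1$. Hence the bracket in (12) is at least $(\tau_\ell+\Gamma\tau_g)/(2T)$. ∎

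## 4 Application of the Framework

### 4.1 Algorithm Design

With the gradient controller, (10) reaches gap $\epsilon$ using

$$O(1+L\Delta/\epsilon)\ \text{ gradients per agent and }\ O(D+\Gamma L\Delta/\epsilon)\ \text{ communication rounds}.$$

Its stepsize $\eta h$ does not depend on the graph. Replacing $H$ by $(1-S)(I-SW)^{-1}$, for a gossip matrix $W$, turns (10) into ordinary gradient tracking. The improvement therefore comes from the filter. By Theorem 2 with $n_\ell=\infty$, additional local updates cannot reduce the leading communication term in the worst case.

Other local controllers can be used in the same way. Consider the momentum controller

$$G_\ell(x,v;f_i)=[2Lv;\ 2Lv-\nabla f_i(x)],\qquad\mathcal E=f(x-v)-f^\star+L\|v\|^2.$$

It is $(L_i+3L)$-Lipschitz. With $p=2Lv$ and $g=\nabla f(x)$,

$$\mathcal D_0=\|p\|^2-\langle p,g\rangle+\langle\nabla f(x-v),g\rangle\ge\|p\|^2+\|g\|^2-\tfrac32\|p\|\|g\|\ge\tfrac14(\|p\|^2+\|g\|^2).$$

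Thus P4 holds with universal constants, and this controller, started from $v=0$, also attains the optimal rate.

### 4.2 Comparison with Existing Rates

Call a symmetric matrix $W_A$ *admissible with gap $C_g>0$* if it is supported on the diagonal and the edges, $W_A\mathbf 1=0$, and its other eigenvalues lie in $[C_g,1]$. Let $d_{\rm rms}=\min_j(\frac1N\sum_id(i,j)^2)^{1/2}$.

**Proposition 1.** *For every admissible matrix and all nonempty sets $A,B$ of agents,*

$$\max\Big\{\frac12,\ \frac{d(A,B)\sqrt{|A||B|}}N\Big\}\le\Gamma\le\min\Big\{\frac D2,\ \frac1{\sqrt{C_g}},\ 4d_{\rm rms}\Big\}.$$

**Proposition 2.** *Attach a path of $m=\lfloor N^{1/3}\rfloor$ new vertices to a clique, or to a bounded-degree expander, on $N-m$ vertices. Then $\Gamma=O(1)$, while $D\ge m$ and every admissible matrix has $C_g\le6/m^2$.*

Both are proved in Appendix B. The table lists the order of the coefficient of $L\Delta/\epsilon$ in the number of communication rounds.

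| Graph | Gossip with best weights, $C_g^{-1/2}$ | Exact aggregation, $D$ | This work, $\Gamma$ |
|---|---|---|---|
| Path | $N$ | $N$ | $N$ |
| Star | $\sqrt N$ | $1$ | $1$ |
| Hypercube | $\sqrt{\log N}$ | $\log N$ | $\sqrt{\log N}$ |
| Bounded-degree expander | $1$ | $\log N$ | $1$ |
| Graphs of Proposition 2 | at least $N^{1/3}$ | $N^{1/3}$ | $1$ |

For the path, the lower bound on $\Gamma$ uses the two end thirds as $A$ and $B$. For the hypercube of dimension $q$, it uses the vertices of weight at most $(q-\sqrt q)/2$ and their antipodes. In every row, $\max_rr\delta(r)^2$ has the same order as $\Gamma$. The last column is therefore optimal for equal constants $L_i=L$ as well.

Plain relaying may send $O(N)$ vectors over a link in one round, but the polynomial gain does not depend on such long messages. The proof of Theorem 1 works for any $n$ and any local matrices satisfying (8), with $h=\tau_\ell+n\tau_g$. For $n=\lceil4d_{\rm rms}\rceil$, Appendix B supplies matrices $P_j$ that sum over balls around one agent. These sums can be pipelined along a breadth-first tree with $O(\log N)$ vectors per link and round. For the clique with an attached path, $d_{\rm rms}=O(1)$.

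## 5 Conclusion

A Lipschitz local controller that descends at consensus can be discretized at any pair of sampling intervals. The resulting rate is governed by $\tau_\ell+\Gamma\tau_g$, and under A2 no linear-span algorithm does better on any graph. We have not determined the exact rate for equal smoothness constants on graphs where $\max_rr\delta(r)^2$ is much smaller than $\Gamma$. We also leave open whether $\Gamma$ is always attainable with a bounded number of vectors per message.

## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 2

Cauchy–Schwarz gives

$$\|s_i(t)-s_i^g(t)\|^2\le\tau_g\int_{\max\{0,t-\tau_g\}}^t\|\dot s_i(t')\|^2dt'.$$

Averaging over $i$ and integrating over $t$ yields $|s-s^g|_T\le\tau_g|\dot s|_T$. Likewise, $|s-s^\ell|_T\le\tau_\ell|\dot s|_T$. Now apply P1 and P2 to

$$e=\eta_gG_g(s-s^g)+\eta_\ell\big(G_\ell(s)-G_\ell(s^\ell)\big).\qquad∎$$

### A.2 Proof of Lemma 3

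On private coordinates, $H-\Pi=-\partial$ and $\Lambda H=LS$, so both bounds hold. It remains to treat the shared coordinates. A matrix polynomial $B(S)$ is causal, so Parseval's identity gives

$$|B(S)a|_T\le\max_{|\lambda|=1}\|B(\lambda)\|\,|a|_T.$$

**Step 1: the tracking error.** Setting a fraction $q$ of the rows of $R$ to zero changes it by $\sqrt q$ in norm. Hence (8) gives $\|Q_j-R\|\le\frac32\,2^{-j}$. This bound also holds for $j=-1$, so

$$\|Q_j-Q_{j-1}\|\le\tfrac92\,2^{-j}\qquad(0\le j\le J).$$

We have $1-p_j(S)=(1-S^{2^j})^2$ and $\sum_j(Q_j-Q_{j-1})=R$. Therefore $R-H=E(S)\,\partial$, where $E$ is the polynomial

$$E(\lambda)=\sum_{j=0}^J\frac{(1-\lambda^{2^j})^2}{1-\lambda}\,(Q_j-Q_{j-1}).$$

For $|\lambda|=1$ and $\lambda\ne1$, put $t_j=2^j|1-\lambda|$. Then $|1-\lambda^{2^j}|\le\min\{t_j,2\}$, and so

$$\|E(\lambda)\|\le\frac92\sum_j\min\Big\{t_j,\frac4{t_j}\Big\}\le\frac92(4+4)=36.$$

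Here we summed one geometric series over $t_j\le2$ and another over $t_j>2$. Continuity covers $\lambda=1$.

**Step 2: the weighted gain.** The sets $I_j=\{i:N4^{-j-1}<i\le N4^{-j}\}$, $0\le j\le J$, partition the agents. For $i\in I_j$, row $i$ of $Q_l$ is zero if $l<j$ and equals row $i$ of $P_l$ if $l\ge j$. On the rows $I_j$, the matrix $H(\lambda)$ therefore agrees with $p_j(\lambda)R+B_j(\lambda)$, where

$$B_j=p_j\,(P_j-R)+\sum_{l>j}p_l\,(P_l-P_{l-1}).$$

On the unit circle $|p_l|\le3$, so

$$\|B_j\|\le3\Big(2^{-j}+\sum_{l>j}3\cdot2^{-l}\Big)\le12\cdot2^{-j}.$$

Let $M_j=\max_{i\in I_j}L_i$, with $M_j=0$ if $I_j$ is empty. For every complex stacked vector $a$, A2 and $\|\bar a\|\le|a|$ give

$$|\Lambda H(\lambda)a|\le3L|a|+12\Big(\sum_j4^{-j}M_j^2\Big)^{1/2}|a|.$$

Consider the disjoint intervals $(4^{-j-2},4^{-j-1}]$, of length $\frac3{16}4^{-j}$. For $t$ in the $j$th interval, the ordering of the agents gives $M_j\le L_{\lceil Nt\rceil}$. Consequently,

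$$\sum_j4^{-j}M_j^2\le\frac{16}3\int_0^1L_{\lceil Nt\rceil}^2\,dt\le\frac{16}3L^2.$$

Since $3+12\sqrt{16/3}<31$, the second bound follows. ∎

### A.3 Proof of Lemma 4

Put $a^k=w^k-w^0$. Since $\dot w$ is constant on each frame, $|\partial a|_T\le h|\dot w|_T$. For the same reason, $|\sigma(t)-\Pi w^k|\le h|\dot w(t)|$ on frame $k$.

Because $\Pi w^0=w^0$, we have $\hat s^k-\Pi w^k=[(H-\Pi)a]^k$. Lemma 3 now gives $|\hat s-\sigma|_T\le37h|\dot w|_T$.

Next, $\hat u-\Pi u=(H-\Pi)(u-u^0)$. By P2, at each index,

$$|\partial(u-u^0)|\le|\Lambda\,\partial(\hat s-w^0)|=|\Lambda H\partial a|.$$

Applying both parts of Lemma 3, we obtain

$$|\hat u-\Pi u|_T\le36\cdot31\,L|\partial a|_T\le1116\,Lh|\dot w|_T.$$

Finally,

$$e=-\eta(\hat u-\Pi u)-\eta\big(\Pi G_\ell(\hat s)-\Pi G_\ell(\sigma)\big).$$

By (4), $|e|_T\le(1116+37)\eta Lh|\dot w|_T$. ∎

### A.4 Proof of Theorem 2

It suffices to prove each term of (12) separately. We may also ignore normalization. Suppose an instance has parameters $L',\Delta'$, and all its outputs have gradient norm at least $g$. Replace $f_i(x)$ by $\alpha f_i(\beta x)$, where $\alpha=\Delta/\Delta'$ and $\alpha\beta^2=L/L'$. The reachable subspaces are unchanged, the parameters become $L,\Delta$, and all outputs satisfy

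$$\|\nabla f\|^2\ge\frac{g^2L\Delta}{L'\Delta'}.\tag{13}$$

**Step 1: a chain.** Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $0\le\psi'\le2$. Let $\phi=\tanh$ and $U(t)=\frac12\operatorname{dist}(t,[0,1])^2-\psi(t)$. For $\xi\in\mathbb R^K$, with the conventions $\xi_0=1$ and $\xi_{K+1}=0$, define

$$F(\xi)=\sum_{k=1}^K\big[U(\xi_k)-\psi(\xi_{k-1})\phi(\xi_k)\big].$$

Then $F$ is coercive, $F(0)=0$ and $F\ge-2K$. Its gradient is Lipschitz with a universal constant.

Suppose $\xi_K=0$, and let $k$ be the first index with $\xi_k<1$. Then

$$\frac{\partial F}{\partial\xi_k}=\min\{\xi_k,0\}-\phi'(\xi_k)-\psi'(\xi_k)\big(1+\phi(\xi_{k+1})\big)\le-0.4.\tag{14}$$

Indeed, all three terms are nonpositive, and either $\xi_k<-1$ or $\phi'(\xi_k)\ge\operatorname{sech}^2(1)>0.4$.

If $\xi_l=0$ for all $l\ge k$, then $\partial F/\partial\xi_l=0$ for all $l>k$. Take every $f_i=F$ and $K=n_\ell+1$. Each computation round reaches at most one new coordinate, so every output has $\xi_K=0$. Now (13) and (14) give the first term of (12).

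**Step 2: the dual of (2).** Fix $r\le D$ with $\delta(r)>0$. The nuclear norm is dual to the spectral norm. By duality for the distance to a subspace, there is a matrix $M$ of nuclear norm at most one such that

$$M_{ij}=0\ \text{ if }d(i,j)<r,\qquad\frac1N\sum_{i,j}M_{ij}=\delta(r).$$

A singular value decomposition gives $M=AB^T$ with $\|A\|_F,\|B\|_F\le1$. Let $a_i$ and $b_i$ be the rows of $\sqrt NA$ and $\sqrt NB$. Then

$$|a|,|b|\le1,\qquad\langle a_i,b_j\rangle=0\ \text{ if }d(i,j)<r,\qquad\theta:=\langle\bar a,\bar b\rangle>0,\tag{15}$$

and $\theta=\delta(r)$. Steps 3–5 use only (15), which also implies $\|\bar a\|,\|\bar b\|,\theta\le1$.

**Step 3: splitting the chain.** On the space containing the $a_i$ and $b_i$, define

$$\rho(\zeta)=\chi(\|\zeta\|^2/14^2)\,\zeta,\qquad\chi(t)=1-\psi\big((t-1)/2\big).$$

Then $\|\rho(\zeta)\|\le\|\zeta\|$, and $\rho(\zeta)=\zeta$ for $\|\zeta\|\le14$. The Jacobian is $\rho'=\chi I+2\chi'\zeta\zeta^T/14^2$. It has norm at most $6$, since $-1\le\chi'\le0$ and $\chi'$ is supported in $[1,3]$. The map $\rho$ and its first two derivatives are bounded independently of the dimension.

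Let $K=\lfloor n_g/r\rfloor+2$. The variables are $\xi\in\mathbb R^K$ and vectors $\zeta_2,\dots,\zeta_K$. Set

$$\begin{aligned}f_i={}&\theta\Big(\sum_{k=1}^KU(\xi_k)-\phi(\xi_1)\Big)+\sum_{k=2}^K\Big\{\tfrac12\|\zeta_k\|^2-\big\langle\psi(\xi_{k-1})a_i+\phi(\xi_k)b_i,\ \rho(\zeta_k)\big\rangle\\&\hspace{11em}+\tfrac12\psi(\xi_{k-1})^2\|\bar a\|^2+\tfrac12\phi(\xi_k)^2\|\bar b\|^2\Big\}.\end{aligned}$$

Each $f_i$ is coercive. Each variable occurs in at most two of the terms in braces, and $\psi,\phi,\rho$ are bounded together with their first two derivatives. Hence, for a universal $C_0$, the gradient of $f_i$ is Lipschitz with constant

$$C_0(1+\|a_i\|+\|b_i\|).\tag{16}$$

By (15), A2 holds with $L'=3C_0$.

Put $m_k=\psi(\xi_{k-1})\bar a+\phi(\xi_k)\bar b$. Averaging over the agents and using $\langle\bar a,\bar b\rangle=\theta$, we find

$$f=\theta F(\xi)+\sum_{k=2}^K\Big\{\tfrac12\|\zeta_k\|^2-\langle m_k,\rho(\zeta_k)\rangle+\tfrac12\|m_k\|^2\Big\}.$$

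Each term in braces is nonnegative and vanishes at the origin. So A3 holds with $\Delta'=2\theta K$.

**Step 4: if $\xi_K=0$, then $\|\nabla f\|\ge\theta/10$.** We may assume $\|\nabla f\|\le1$. Since $\nabla_{\zeta_l}f=\zeta_l-\rho'(\zeta_l)m_l$ and $\|m_l\|\le2$, every $\|\zeta_l\|$ is at most $13$. Near the point in question, therefore,

$$f=\theta F+\tfrac12\sum_l\|\zeta_l-m_l\|^2.$$

For the index $k$ in (14), this gives

$$\theta\frac{\partial F}{\partial\xi_k}=\frac{\partial f}{\partial\xi_k}+\phi'(\xi_k)\langle\bar b,\nabla_{\zeta_k}f\rangle+\psi'(\xi_k)\langle\bar a,\nabla_{\zeta_{k+1}}f\rangle,$$

where terms involving $\zeta_1$ or $\zeta_{K+1}$ are omitted. Thus $0.4\,\theta\le4\|\nabla f\|$.

**Step 5: each link of the chain takes $r$ communication rounds.** For $2\le k\le K$ and $q\ge0$, let $\mathcal Y_i(k,q)$ be the subspace defined by

$$\xi_l=0\ \ (l\ge k),\qquad\zeta_l=0\ \ (l>k),\qquad\zeta_k\in\operatorname{span}\{a_j:d(i,j)\le q\}.$$

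We claim that $\nabla f_i$ maps $\mathcal Y_i(k,q)$ into itself when $q<r$. Since $\psi(0)=\psi'(0)=\phi(0)=U'(0)=0$, the derivatives with respect to $\xi_l$ and $\zeta_l$ vanish on this subspace for $l>k$. The remaining constrained derivatives are

$$\nabla_{\zeta_k}f_i=\zeta_k-\psi(\xi_{k-1})\rho'(\zeta_k)a_i\in\operatorname{span}\{\zeta_k,a_i\},\qquad\frac{\partial f_i}{\partial\xi_k}=-\langle b_i,\rho(\zeta_k)\rangle=0.$$

The last equality holds because $\rho(\zeta_k)$ is a multiple of $\zeta_k$, which is orthogonal to $b_i$ by (15). This proves the claim.

If $d(i,j)\le1$, then $\mathcal Y_j(k,q)\subseteq\mathcal Y_i(k,q+1)$. Also, $\mathcal Y_i(k,r)\subseteq\mathcal Y_i(k+1,0)$ for $k<K$. By induction, after $(k-2)r+q$ communication rounds with $0\le q<r$, and any number of computation rounds, we have $\mathcal M_i\subseteq\mathcal Y_i(k,q)$. By the choice of $K$, every output has $\xi_K=0$.

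**Step 6: conclusion.** After rescaling, (13) and Step 4 give

$$\|\nabla f\|^2\ge\frac{\theta L\Delta}{600C_0K}\ge\frac{r\theta\,L\Delta}{600C_0(n_g+2D)}.$$

Choosing $r$ with $r\delta(r)=\Gamma$ proves (12).

For equal constants, we must instead take $L'$ to be the maximum of (16) over $i$. Suppose first that the automorphism group $\mathcal A$ of the graph is transitive. Replace $a_i$ by $|\mathcal A|^{-1/2}\bigoplus_{\pi\in\mathcal A}a_{\pi(i)}$, and likewise for $b_i$. This preserves (15) and $\theta$, and all the vectors now have norm at most one. So $L'=3C_0$ again.

On a general graph, replace by zero every $a_i$ or $b_i$ whose norm exceeds $4/\delta(r)$. Each of the two means changes by at most $\delta(r)/4$. Hence (15) holds with $\theta\ge\delta(r)/2$, and we may take $L'=9C_0/\delta(r)$. This gives the bound with $r\delta(r)^2$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Proposition 1

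The choice $P=I/2$ gives $\delta(r)\le\frac12$, and $\delta(r)=0$ for $r>D$. Thus $\Gamma\le D/2$.

The $1$-local matrices are the diagonal ones. Averaging a minimizer over all permutations of the agents shows that $\delta(1)=\min_p\max\{|p|,|1-p|\}=\frac12$. For $r=d(A,B)\ge1$, an $r$-local matrix vanishes on $A\times B$, while that block of $R$ has norm $\sqrt{|A||B|}/N$. This proves both lower bounds.

The rescaled Chebyshev polynomial $q$ of degree $r-1$ has $q(0)=1$ and $|q|\le2e^{-2(r-1)\sqrt{C_g}}$ on $[C_g,1]$. The matrix $q(W_A)$ is $r$-local, so

$$r\delta(r)\le\frac12+2(r-1)e^{-2(r-1)\sqrt{C_g}}\le\frac12+\frac1{e\sqrt{C_g}}\le\frac1{\sqrt{C_g}}.$$

If $Z$ is the diagonal indicator matrix of a set that omits a fraction $p$ of the agents, then

$$\|R-ZRZ\|\le\|(I-Z)R\|+\|R(I-Z)\|=2\sqrt p.\tag{17}$$

Take the open ball of radius $r/2$ around an agent attaining $d_{\rm rms}$. Then $ZRZ$ is $r$-local, and $p\le4d_{\rm rms}^2/r^2$ by Markov's inequality. Hence $\delta(r)\le\|R-ZRZ\|\le4d_{\rm rms}/r$. ∎

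### B.2 Proof of Proposition 2

Let $\mathcal G_0$ be the clique or expander, and let $\delta_0,\Gamma_0$ be its quantities (2). Proposition 1 gives $\Gamma_0=O(1)$. Multiply an optimal $r$-local matrix of $\mathcal G_0$ by $(N-m)/N$ and pad it with zeros. By (17), $\delta(r)\le\delta_0(r)+2\sqrt{m/N}$. Since $m\le D\le m+O(\log N)$,

$$\Gamma\le\Gamma_0+2D\sqrt{m/N}=O(1).$$

Let $p_i$ be the distance from $i$ to $\mathcal G_0$. The entries of an admissible matrix have modulus at most one, so

$$p^TW_Ap=-\sum_{\text{edges }\{i,j\}}(W_A)_{ij}(p_i-p_j)^2\le m.$$

The vector $p$ has $m\le N/2$ nonzero entries, so $\|(I-R)p\|^2\ge(1-m/N)\|p\|^2\ge m^3/6$. Therefore $C_g\le6/m^2$. ∎
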